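\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\tr}{tr}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}

\title{Short proofs of consistency for spectral and matrix factorization methods in multi-layer networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Paul and Chen bounded the mis-clustering rates of co-regularized spectral clustering, orthogonal linked matrix factorization and spectral clustering of the mean adjacency matrix under the multi-layer stochastic blockmodel. We derive all three bounds by comparing the optimizer with the true community subspace and applying the Cauchy--Schwarz inequality in a space of dimension at most $2k$, where $k$ is the number of communities. No perturbation theorem for eigenvalues or eigenvectors is needed, and the only concentration result we cite is the matrix Bernstein inequality. The constants are the same or smaller, and for the matrix factorization the rate is faster. Two of the original statements need a correction, one for heterophilic layers and one for rank deficient layers. The original proofs use both corrections implicitly, and we show by example that the statements are false without them.
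\end{abstract}

\section{Introduction}

A multi-layer network records several kinds of relation on one set of nodes. When the layers share a community structure, one would like to estimate it from all of them together. Linked matrix factorization \cite{tang} and co-regularized spectral clustering \cite{kumar} do this by optimizing a joint objective over matrices with $k$ columns and clustering the rows of the optimizer.

The main result of Paul and Chen \cite{pc} is a set of error bounds for the global optimizers of these two objectives, and for spectral clustering of the mean adjacency matrix, under the multi-layer stochastic blockmodel (MLSBM). These are their Theorems 2--4, which rest on two concentration inequalities, their Theorem 1. Later work has treated other estimators, such as least squares over partitions \cite{lcl} and bias-adjusted spectral clustering \cite{ll}. Braun, Tyagi and Biernacki \cite{btb} extend the factorization to networks with missing nodes and quote the bounds from \cite{pc}. We know of no other proof of the bounds for the two joint objectives.

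The proofs in \cite{pc} pass through the Davis--Kahan theorem and an imported bound for $k$-means. For co-regularization they also use eigenvalue interlacing, a majorization bound for Ritz values and a case distinction on principal angles. For the factorization they eliminate the layer-specific factors, bound the resulting quartic objective uniformly by trace inequalities, and invoke the matrix Hoeffding inequality.

In this article we dispense with all of these. Completing a square shows that the co-regularized solution nearly maximizes the ordinary spectral objective of the mean adjacency matrix. The factorization is left in least squares form, where one application of Cauchy--Schwarz bounds its error. The result for the mean adjacency matrix is the one-layer case of that computation. We also prove the $k$-means step and the concentration bounds, so no result of \cite{pc} is assumed.

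Our Theorems 1--4 contain the theorems with the same numbers in \cite{pc}, subject to two necessary corrections. In their Theorem 2, ``full rank'' must be read as ``positive definite'', which is also how Lei and Lin \cite{ll} describe the assumptions of \cite{pc}. In their Theorem 3, a layer of rank less than $k$ must contribute zero to the denominator, and not the square of its smallest non-zero eigenvalue. Section 5 disproves both uncorrected statements.

The ingredients have precedents. Lemma \ref{lem:curv} is a special case of the curvature lemma of Vu and Lei \cite{vl}. The least squares argument in dimension $2k$ is standard in reduced rank regression; see, e.g., \cite{bsw}. Bach and Jordan \cite{bj} view $k$-means as minimizing a distance between projections, and Meil\u{a} \cite{meila} compares that distance locally with the mis-clustering rate. For Theorem 1(i) we repeat the argument of \cite{pc}, which follows \cite{cr}. For Theorem 1(ii) we keep the two-stage plan of \cite{pc}, with a truncation in place of the Borel--Cantelli step.

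Section 2 recalls the methods and Section 3 the model. Section 4 states the consistency results, and Section 5 discusses the corrections. The proofs are in the Appendix.

\section{Methods and algorithms}

Let $A^{(1)},\ldots,A^{(M)}$ be the adjacency matrices of $M$ undirected graphs on the same $n\ge2$ nodes, and let $k$ be the known number of communities. We write $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, $\ip{X}{Y}=\tr(X^TY)$, $\preceq$ for the semidefinite order, and $\lambda_k(\cdot)$ for the $k$th largest eigenvalue.

A \emph{frame} is an $n\times k$ matrix $U$ with $U^TU=I$, and $\Pi_U=UU^T$ is the projection onto its column space. For two frames put
\begin{equation}\label{eq:d}
d(U,V)^2=k-\ip{\Pi_U}{\Pi_V}=\|(I-\Pi_U)V\|_F^2=\tfrac12\|\Pi_U-\Pi_V\|_F^2 .
\end{equation}
The equalities follow by expanding the squares. They show that $d\le\sqrt k$ and that $d$ is symmetric and satisfies the triangle inequality. Each method below produces a frame, whose rows are then clustered by $k$-means. All our results hold for every global optimizer.

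\subsection{Linked matrix factorization}

Orthogonal linked matrix factorization (OLMF) outputs the frame $\hat P$ from a minimizer $[\hat P,\hat\Lambda^{(1)},\ldots,\hat\Lambda^{(M)}]$ of
\begin{equation}\label{eq:olmf}
\sum_m\|A^{(m)}-P\Lambda^{(m)}P^T\|_F^2
\end{equation}
over frames $P$ and symmetric $k\times k$ matrices $\Lambda^{(m)}$.

\subsection{Co-regularized spectral clustering}

Given weights $\gamma_m>0$, this method outputs the frame $\hat U^*$ from a maximizer $[\hat U^{(1)},\ldots,\hat U^{(M)},\hat U^*]$ of
\begin{equation}\label{eq:coreg}
\sum_m\Big\{\ip{A^{(m)}}{\Pi_{U^{(m)}}}-\gamma_m\,d(U^{(m)},U^*)^2\Big\}
\end{equation}
over frames. By \eqref{eq:d}, this is objective (2.3) of \cite{pc} minus the constant $k\sum_m\gamma_m$.

For both methods, the error will be controlled by the following form of the Cauchy--Schwarz inequality.

\begin{prop}\label{prop:cs}
Let $X_1,\ldots,X_M$ and $D_1,\ldots,D_M$ be symmetric $n\times n$ matrices, and suppose the columns of all the $D_m$ lie in one subspace of dimension at most $2k$. Then
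\[
\sum_m\ip{X_m}{D_m}\le\Big(2k\,\Big\|\sum_mX_m^2\Big\|_2\Big)^{1/2}\Big(\sum_m\|D_m\|_F^2\Big)^{1/2}.
\]
In particular, $\ip{X}{\Pi_U-\Pi_V}\le2\sqrt k\,\|X\|_2\,d(U,V)$ for symmetric $X$ and frames $U,V$.
\end{prop}

\subsection{Spectral clustering on mean adjacency matrix}

This method outputs a frame of eigenvectors of $\bar A=\frac1M\sum_mA^{(m)}$ for the $k$ eigenvalues largest in absolute value. By the Eckart--Young theorem, keeping these $k$ terms of the eigendecomposition gives a best Frobenius norm approximation to $\bar A$ of rank at most $k$. The output is therefore an OLMF solution for the single matrix $\bar A$.

\section{Models and mis-clustering}

Let $Z\in\{0,1\}^{n\times k}$ be the membership matrix of a partition into $k$ non-empty communities, the largest of size $n_{\max}$. Under the MLSBM the entries $A^{(m)}_{ij}$, for $i\le j$ and $m\le M$, are independent Bernoulli variables with
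\[
E(A^{(m)})=\cA^{(m)}=ZB^{(m)}Z^T,
\]
where each $B^{(m)}\in[0,1]^{k\times k}$ is symmetric. The \emph{true frame} is $H=Z(Z^TZ)^{-1/2}$ and the noise is $W^{(m)}=A^{(m)}-\cA^{(m)}$. Averages over the layers are written $\bar\cA$, $\bar B$ and $\bar W$. Let $\Delta_m$ be the largest row sum of $\cA^{(m)}$, so that $\|\cA^{(m)}\|_2\le\Delta_m$, and put $\bar\Delta=\frac1M\sum_m\Delta_m$ and $\bar\Delta'=\frac1M\sum_m\Delta_m^2$.

\subsection{Correct recovery in the noiseless case}

The next lemma measures what a frame loses, in the absence of noise, by straying from $H$.

\begin{lem}\label{lem:curv}
Let $S$ be positive semidefinite with columns in the column space of $H$. Then for every frame $U$,
\[
\lambda_k(S)\,d(U,H)^2\le\ip{S}{I-\Pi_U}=\ip{S}{\Pi_H-\Pi_U}.
\]
\end{lem}

We use it with two choices of $S$, which give the two measures of signal
\[
\mu=\lambda_k(\bar\cA),\qquad \sigma=\lambda_k\Big(\frac1M\sum_m(\cA^{(m)})^2\Big).
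\]
Let $\lambda^{(m)}$ be the $k$th largest singular value of $\cA^{(m)}$. If $B^{(m)}$ has full rank, this is the smallest modulus of a non-zero eigenvalue, as in \cite{pc}. Otherwise it is zero. Averaging the relations $(\lambda^{(m)})^2\Pi_H\preceq(\cA^{(m)})^2\preceq\Delta_m^2I$ gives
\begin{equation}\label{eq:sigma}
\frac1M\sum_m(\lambda^{(m)})^2\le\sigma\le\bar\Delta'.
\end{equation}
If every $B^{(m)}$ is positive definite, then $\lambda^{(m)}\Pi_H\preceq\cA^{(m)}$, and so
\begin{equation}\label{eq:mu}
\frac1M\sum_m\frac{(\lambda^{(m)})^2}{\Delta_m}\le\frac1M\sum_m\lambda^{(m)}\le\mu.
\end{equation}

\subsection{Characterizing mis-clustering}

By $k$-means we mean a partition of the rows into $k$ non-empty clusters that minimizes the within-cluster sum of squares. Its mis-clustering rate $r$ is the fraction of wrongly labeled nodes, minimized over the bijections between clusters and communities.

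\begin{lem}\label{lem:km}
For $k$-means applied to the rows of any frame $U$,
\[
r\le\frac{8n_{\max}}{n}\,d(U,H)^2 .
\]
\end{lem}

This replaces inequality (3.2) of \cite{pc}, which is attributed there to \cite{rcy}.

\section{Consistency results}

All of $n$, $M$ and $k$ may grow, and $\epsilon\in(0,1)$ throughout. We begin with the two bounds on the noise. They use only the independence of the edges, and not the block structure. Put
\[
L=\log(2Mn^3),\qquad \rho=\bar\Delta+8L\log(2n^3)\sqrt{\bar\Delta'/M}.
\]

\begin{thm}\label{thm:conc}
(i) If $M\bar\Delta>\frac49\log(2n/\epsilon)$, then with probability at least $1-\epsilon$,
\[
\|\bar W\|_2\le\sqrt{4\bar\Delta\log(2n/\epsilon)/M}.
\]
(ii) If
\begin{equation}\label{eq:dens}
\frac1M\sum_m\exp\Big(-\frac{4\Delta_mL}{2\Delta_m+2\sqrt{4\Delta_mL}/3}\Big)\le e^{-L},
\end{equation}
then $\|\frac1M\sum_m(W^{(m)})^2\|_2\le\rho$ with probability at least $1-2n^{-2}$.
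\end{thm}

Condition \eqref{eq:dens} is the density condition of \cite{pc}. It holds whenever every $\Delta_m\ge\frac49L$. Since $L\le(1+5\log n)\log 2M$, there is an absolute constant $n_0\ge3$ such that
\begin{equation}\label{eq:rho}
\rho\le\bar\Delta+(\log n)^{5/2}(\log 2M)\sqrt{\bar\Delta'/M}\qquad\text{for all } n\ge n_0 \text{ and } M\ge1.
\end{equation}
Thus part (ii) gives Theorem 1(ii) of \cite{pc}, which asserts the exponent $(3+\delta)/2$ for some $\delta>0$.

\subsection{Consistency result for co-regularized spectral clustering}

\begin{thm}\label{thm:coreg}
Suppose that $\bar B$ is positive definite, that $M\bar\Delta>\frac49\log(4n/\epsilon)$, and that
\[
\gamma_m>\frac{\sqrt M\,\|A^{(m)}\|_2^2}{\sqrt{4\bar\Delta\log(4n/\epsilon)}}\qquad\text{for all } m.
\]
Then with probability at least $1-\epsilon$, the mis-clustering rate of $k$-means on $\hat U^*$ satisfies
\[
r_{coreg}\le\frac{48\,n_{\max}k}{n\mu}\sqrt{\frac{\bar\Delta\log(4n/\epsilon)}{M}}.
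\]
In particular, if every $B^{(m)}$ is positive definite, then on the same event
\begin{equation}\label{eq:pc2}
r_{coreg}\le\frac{48\,n_{\max}k}{n\,\frac1M\sum_m(\lambda^{(m)})^2/\Delta_m}\sqrt{\frac{\bar\Delta\log(4n/\epsilon)}{M}}.
\end{equation}
\end{thm}

The bound in Theorem 2 of \cite{pc} is \eqref{eq:pc2} with $96$ in place of $48$. The first bound also allows individual layers to be singular or heterophilic.

\subsection{Consistency result for orthogonal linked matrix factorization}

\begin{thm}\label{thm:olmf}
Suppose that \eqref{eq:dens} holds and that $\sigma>0$, as is the case when at least one $B^{(m)}$ has full rank. Then with probability at least $1-2n^{-2}$, the mis-clustering rate of $k$-means on $\hat P$ satisfies
\begin{equation}\label{eq:fast}
r_{OLMF}\le\frac{64\,n_{\max}k\,\rho}{n\sigma}.
\end{equation}
In particular, if at least one $B^{(m)}$ has full rank and $n\ge n_0$, then on the same event
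\begin{equation}\label{eq:pc3}
r_{OLMF}\le\frac{8\,n_{\max}k\,(\bar\Delta')^{1/2}\big(\bar\Delta^{1/2}+(\bar\Delta')^{1/4}(\log 2M)^{1/2}(\log n)^{5/4}/M^{1/4}\big)}{n\,\frac1M\sum_m(\lambda^{(m)})^2}.
\end{equation}
\end{thm}

The bound in Theorem 3 of \cite{pc} is \eqref{eq:pc3} with $48$ in place of $8$ and $2+\epsilon$ in place of $5/4$. No positivity is assumed here.

To see what \eqref{eq:fast} gains, take the four parameter MLSBM. It has equal community sizes, and layer $m$ has edge probability $a^{(m)}\Delta_m/n$ within communities and $b^{(m)}\Delta_m/n$ between them. Let $f=\frac1M\sum_m(a^{(m)}-b^{(m)})^2$, and suppose that $\Delta_m\asymp\bar\Delta$ and $\sqrt M\gtrsim L\log n$. Then $\sigma\gtrsim\bar\Delta^2f/k^2$ and $\rho\asymp\bar\Delta$, so $r_{OLMF}\lesssim k^2/(\bar\Delta f)$. The rate in \cite{pc} is at best $k^2/(\bar\Delta^{1/2}f)$.

\subsection{Consistency result for mean adjacency matrix}

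\begin{thm}\label{thm:mean}
Suppose that $\bar B$ has full rank and that $M\bar\Delta>\frac49\log(2n/\epsilon)$. Let $\lambda^{\bar\cA}$ be the smallest modulus of a non-zero eigenvalue of $\bar\cA$. Then with probability at least $1-\epsilon$, spectral clustering on $\bar A$ has mis-clustering rate
\[
r_{av}\le\frac{256\,n_{\max}k\,\bar\Delta\log(2n/\epsilon)}{(\lambda^{\bar\cA})^2\,nM}.
\]
\end{thm}

This is Theorem 4 of \cite{pc}, with the same constant.

\section{Conclusions and discussions}

All three error bounds come from the optimality of the estimator together with Proposition \ref{prop:cs} and Lemmas \ref{lem:curv} and \ref{lem:km}. As in \cite{pc}, they concern global optimizers and do not address how to compute them. We close by showing that the two corrections cannot be avoided. The examples play no part in the proofs. In both, $k=2$, $n$ is a multiple of $4$, and the communities have equal size.

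\subsection*{Heterophilic layers}

Theorem 2 of \cite{pc} is worded for all $B^{(m)}$ of full rank. Its proof identifies the column space of $Z$ with the span of the eigenvectors for the $k$ algebraically largest eigenvalues of $\cA^{(m)}$, and this requires $B^{(m)}$ to be positive definite.

Let every $B^{(m)}$ equal $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$, and let $z\in\{\pm1\}^n$ encode the communities. Then $A^{(m)}=\frac12(\mathbf 1\mathbf 1^T-zz^T)$ with probability one. Hence $\ip{A^{(m)}}{\Pi_U}\le n/2$, with equality exactly when $\Pi_U\mathbf 1=\mathbf 1$ and $\Pi_Uz=0$. So, for any positive weights, \eqref{eq:coreg} is maximized exactly when all the frames have a common column space, spanned by $\mathbf 1$ and a unit vector $v$ orthogonal to $\mathbf 1$ and $z$.

For such a frame the true partition has $k$-means cost $1$, while splitting off $\{i:v_i>0\}$ costs less. Therefore $r_{coreg}\ge1/n$ for every maximizer, and $r_{coreg}=1/2$ when $v$ has entries $\pm n^{-1/2}$. But $\lambda^{(m)}=\Delta_m=n/2$, so the uncorrected bound equals $96\sqrt{2\log(4n/\epsilon)/(nM)}$. This is below $1/n$ when $M=n^2$ and $n$ is large.

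\subsection*{Rank deficient layers}

Theorem 3 of \cite{pc} takes $\lambda^{(m)}$ to be the smallest modulus of a non-zero eigenvalue even when $B^{(m)}$ is singular. Its proof uses $\lambda^{(m)}$ as the eigengap of a $k$-dimensional eigenspace, which is valid only for layers of rank $k$.

Let $M=n$ and let $J$ be the $2\times2$ matrix of ones. Put $B^{(1)}=\frac12J+n^{-3}I$ and $B^{(m)}=\frac12J$ for $m\ge2$. Then $B^{(1)}$ has full rank and \eqref{eq:dens} holds for large $n$. Each layer $m\ge2$ has the single non-zero eigenvalue $n/2$, so the uncorrected bound is $O(n^{-1/2})$.

Now take two balanced labelings that agree on exactly half of the nodes. Their edge probabilities differ only in the first layer, and by at most $n^{-3}$. The two networks can thus be coupled to coincide with probability at least $1-1/n$. On that event, the mis-clustering rates of any estimator relative to the two labelings add up to at least $1/2$. Under one of the labelings, therefore, $r\ge1/4$ with probability at least $(1-1/n)/2$. So no estimator satisfies the uncorrected bound with probability $1-o(1)$.

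\bigskip
\begin{center}\textbf{\large Appendix: Proofs}\end{center}

\section*{Proof of Proposition \ref{prop:cs}}

Let $R$ be the projection onto the subspace. Then $\ip{X_m}{D_m}=\ip{RX_m}{D_m}$ and
\[
\sum_m\|RX_m\|_F^2=\Big\langle R,\sum_mX_m^2\Big\rangle\le2k\,\Big\|\sum_mX_m^2\Big\|_2 .
\]
Cauchy--Schwarz gives the first claim. For the second, take $M=1$ and $D_1=\Pi_U-\Pi_V$, and use \eqref{eq:d}. \qed

\section*{Proof of Lemma \ref{lem:curv}}

The matrices $S-\lambda_k(S)\Pi_H$ and $I-\Pi_U$ are positive semidefinite, so their inner product is non-negative. Also $\ip{\Pi_H}{I-\Pi_U}=d(U,H)^2$. The final equality holds because $S\Pi_H=S$. \qed

\section*{Proof of Lemma \ref{lem:km}}

Represent a partition by the frame $G$ of its normalized indicator vectors. Its $k$-means cost is $\|(I-\Pi_G)U\|_F^2=d(G,U)^2$. An optimal $G$ thus has $d(G,U)\le d(H,U)$, and so $d(G,H)\le2d(U,H)$.

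Let $n_{ab}$ count the nodes in community $a$ and cluster $b$. Let $p_{ab}$ and $q_{ab}$ be $n_{ab}$ divided by the size of community $a$ and of cluster $b$, respectively. Then $\sum_{a,b}p_{ab}=\sum_{a,b}q_{ab}=k$ and $p_{ab}q_{ab}=(H^TG)_{ab}^2$.

Independently, let each community $a$ pick a cluster $b$ with probability $p_{ab}$, and each cluster $b$ pick a community $a$ with probability $q_{ab}$. The mutual picks form a matching, which we extend to a bijection. It pairs $a$ with $b$ with probability at least $p_{ab}q_{ab}$. The best bijection makes at most the expected number of errors of this one, so
\[
nr\le\sum_{a,b}n_{ab}(1-p_{ab}q_{ab})\le n_{\max}\sum_{a,b}(p_{ab}+q_{ab}-2p_{ab}q_{ab})=2n_{\max}\,d(G,H)^2\le8n_{\max}\,d(U,H)^2 .
\]
The second step uses $n_{ab}\le n_{\max}p_{ab}$ and the identity $p(1-pq)=p+q-2pq-q(1-p)^2$. \qed

\section*{Proof of Theorem \ref{thm:conc}}

We use the matrix Bernstein inequality, applied to both signs of the sum.

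\begin{prop}[{\cite[Theorem 1.4]{tropp}}]\label{prop:bern}
Let $X_1,\ldots,X_N$ be independent symmetric $n\times n$ random matrices with $E(X_i)=0$, $\|X_i\|_2\le b$ almost surely, and $\|\sum_iE(X_i^2)\|_2\le v$. Then for $a>0$,
\[
P\Big(\Big\|\sum_iX_i\Big\|_2>a\Big)\le2n\exp\Big(-\frac{a^2}{2v+2ba/3}\Big).
\]
\end{prop}

Each $W^{(m)}$ is a sum of independent centered symmetric matrices of norm at most $1$, one for each pair $i\le j$. Their second moments add up to $E[(W^{(m)})^2]$, which is diagonal with entries $\sum_j\operatorname{var}(A^{(m)}_{ij})\le\Delta_m$.

(i) Let $x=\log(2n/\epsilon)$. Apply Proposition \ref{prop:bern} to $\sum_mW^{(m)}$ with $b=1$, $v=M\bar\Delta$ and $a=2\sqrt{vx}$. The hypothesis gives $a\le3v$, so the failure probability is at most $2ne^{-x}=\epsilon$.

(ii) Let $Y_m=(W^{(m)})^2$ if $\|W^{(m)}\|_2^2\le4\Delta_mL$, and $Y_m=0$ otherwise. Apply Proposition \ref{prop:bern} to each $W^{(m)}$ with $b=1$, $v=\Delta_m$ and $a=\sqrt{4\Delta_mL}$, and sum over $m$ using \eqref{eq:dens}. This shows that $Y_m=(W^{(m)})^2$ for all $m$, except with probability at most $2nMe^{-L}=n^{-2}$.

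The $Y_m$ are independent, with $0\preceq Y_m\preceq4\Delta_mL\,I$ and $0\preceq E(Y_m)\preceq\Delta_mI$. Hence $\|Y_m-E(Y_m)\|_2\le4\Delta_mL$, and Proposition \ref{prop:bern} applies to these centered matrices with $b=4L\sqrt{M\bar\Delta'}$ and $v=b^2$. Take $a=2bx$ with $x=\log(2n^3)\ge1$. The exponent is then $-4x^2/(2+4x/3)\le-x$. So, except with probability at most $n^{-2}$, we have $\|\sum_mY_m\|_2\le M\bar\Delta+2bx=M\rho$. \qed

\section*{Proof of Theorem \ref{thm:coreg}}

Put $\tau=\sqrt{4\bar\Delta\log(4n/\epsilon)/M}$. The condition on the weights says that $\|A^{(m)}\|_2^2/\gamma_m<\tau$. By Theorem \ref{thm:conc}(i), $\|\bar W\|_2\le\tau$ with probability at least $1-\epsilon/2$. We work on this event. The rest of the argument is deterministic, so the weights may depend on the data.

Write $\hat\Pi=\Pi_{\hat U^*}$ and $d_m=d(\hat U^{(m)},\hat U^*)$. By Proposition \ref{prop:cs} and completing the square,
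\[
\ip{A^{(m)}}{\Pi_{\hat U^{(m)}}-\hat\Pi}-\gamma_md_m^2\le2\sqrt k\,\|A^{(m)}\|_2\,d_m-\gamma_md_m^2\le\frac{k\|A^{(m)}\|_2^2}{\gamma_m}\le k\tau .
\]
So the maximum of \eqref{eq:coreg} is at most $M\ip{\bar A}{\hat\Pi}+Mk\tau$. Setting every frame equal to $H$ gives the value $M\ip{\bar A}{\Pi_H}$. Hence $\ip{\bar A}{\Pi_H-\hat\Pi}\le k\tau$. Now Lemma \ref{lem:curv}, Proposition \ref{prop:cs} and $d\le\sqrt k$ give
\[
\mu\,d(\hat U^*,H)^2\le\ip{\bar\cA}{\Pi_H-\hat\Pi}\le k\tau+\ip{\bar W}{\hat\Pi-\Pi_H}\le3k\tau .
\]
By Lemma \ref{lem:km}, $r_{coreg}\le24n_{\max}k\tau/(n\mu)$, which is the first bound. The second follows from \eqref{eq:mu}. \qed

\section*{Proof of Theorem \ref{thm:olmf}}

Put $D_m=\hat P\hat\Lambda^{(m)}\hat P^T-\cA^{(m)}$. The choice $P=H$, $\Lambda^{(m)}=H^T\cA^{(m)}H$ is feasible in \eqref{eq:olmf} and has residuals $W^{(m)}$. Hence $\sum_m\|W^{(m)}-D_m\|_F^2\le\sum_m\|W^{(m)}\|_F^2$, that is,
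\[
\sum_m\|D_m\|_F^2\le2\sum_m\ip{W^{(m)}}{D_m}.
\]
The columns of every $D_m$ lie in the span of the $2k$ columns of $\hat P$ and $H$. Proposition \ref{prop:cs} therefore gives $\sum_m\|D_m\|_F^2\le8k\|\sum_m(W^{(m)})^2\|_2$. On the other hand, $(I-\Pi_{\hat P})D_m=-(I-\Pi_{\hat P})\cA^{(m)}$, so by Lemma \ref{lem:curv},
\[
\sum_m\|D_m\|_F^2\ge\sum_m\|(I-\Pi_{\hat P})\cA^{(m)}\|_F^2=\Big\langle\sum_m(\cA^{(m)})^2,\,I-\Pi_{\hat P}\Big\rangle\ge M\sigma\,d(\hat P,H)^2 .
\]
With Lemma \ref{lem:km} we obtain the deterministic bound
\begin{equation}\label{eq:det}
r_{OLMF}\le\frac{64\,n_{\max}k}{n\sigma}\,\Big\|\frac1M\sum_m(W^{(m)})^2\Big\|_2 ,\tag{A.1}
\end{equation}
and Theorem \ref{thm:conc}(ii) gives \eqref{eq:fast}.

Finally, let $\beta=n_{\max}k/n$. Since $r_{OLMF}\le1\le\beta$ and $\sigma\le\bar\Delta'$,
\[
r_{OLMF}\le\sqrt{r_{OLMF}}\le8\sqrt{\beta\rho/\sigma}\le\frac{8\beta\sqrt{\bar\Delta'\rho}}{\sigma}.
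\]
Inserting \eqref{eq:sigma} and \eqref{eq:rho}, and using $\sqrt{s+t}\le\sqrt s+\sqrt t$, gives \eqref{eq:pc3}. \qed

\section*{Proof of Theorem \ref{thm:mean}}

The derivation of \eqref{eq:det} is valid for arbitrary symmetric noise matrices. Apply it to the single matrix $\bar A=\bar\cA+\bar W$, as Section 2.3 permits. In this case $\sigma=(\lambda^{\bar\cA})^2$, so
\[
r_{av}\le\frac{64\,n_{\max}k\,\|\bar W\|_2^2}{n(\lambda^{\bar\cA})^2}.
\]
Theorem \ref{thm:conc}(i) completes the proof. \qed

\end{document}
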